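\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\usepackage[sort,compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\uc}{\underline{c}}
\newcommand{\out}{\operatorname{out}}
\allowdisplaybreaks

\title{Online Learning for Nonlinear Predictive Control:\\ Minimax Regret without Exploration or Optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

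\begin{document}
\maketitle

\begin{abstract}
We consider predictive control of an unknown nonlinear system from noisy measurements, with a fixed-length preview of time-varying costs. The system lies in an arbitrary known model class. Only the true model has to satisfy the standard stability assumption of Model Predictive Control (MPC), which bounds the cost-to-go by $\gamma$ times the stage cost. We determine the minimax dynamic regret. Suppose that there are $m$ inputs, the dynamics have $s$ bounded derivatives, the $p$th root of the cost is Lipschitz for some $p\in[1,2]$, and the metric entropy of the class is logarithmic in $T$. Then the minimax regret is $\widetilde\Theta(T^{1-ps/(2s+q)})$, where $q=m\lfloor\gamma\rfloor$ in general and $q=m(\lfloor\gamma\rfloor-1)$ for control-affine systems. Neither the state dimension nor the number of parameters enters the exponent. For control-affine systems and $p=2$, the regret jumps from logarithmic to polynomial exactly at $\gamma=2$. The rate is attained by a deterministic certainty equivalence controller that plans with the least outlying plausible model in place of the best fitting one. The same estimator gives logarithmic regret in self-tuning regulation of nonlinearly parameterized, possibly unstable, control-affine plants with process noise.
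\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) is a standard tool for nonlinear systems, and its models are increasingly fitted to data gathered in closed loop. The simplest way to combine the two is certainty equivalence: estimate a model and plan as if it were correct. Adaptive control explains why this can work when the unknown parameters enter linearly. Much less is understood for general model classes, such as neural networks, where a model can fit all past data and still be badly wrong about the next step.

Muthirayan, Yuan, Kalathil and Khargonekar \cite{muthirayan} posed a finite-time version of this problem. The controller sees noisy states and the next $M$ cost functions, with $M$ independent of the horizon $T$, and is judged by its \emph{dynamic regret}. Their aim was to assume nothing beyond the usual condition for stability of MPC \cite{grimm}, which involves a ratio $\gamma=\overline\alpha/\underline\alpha$ between the cost-to-go and the stage cost. For stable linear systems they obtained $\mathcal O(T^{2/3})$ regret after an exploration phase. They used certainty equivalence when the estimated model satisfies the condition. When only the true model does, they used optimism and required $\gamma<2$.

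The condition of \cite{grimm} was designed for nonlinear systems. This leads to the question we answer here: \emph{if MPC would stabilize a nonlinear system whose model is known, what is the price of not knowing the model, and does one need exploration or optimism to pay no more than that?}

\textbf{Related work:} For known linear models, the regret of predictive control decays exponentially in the preview length \cite{lichenli,lin}. For unknown nonlinear models, Lale et al.\ \cite{lale} obtain $\mathcal O(T^{2/3})$ regret by exploration, assuming that MPC is stabilizing throughout a neighborhood of models. Zhou and Tzoumas \cite{zhou} obtain $\mathcal O(T^{3/4})$ for linearly parameterized models that all satisfy the condition of \cite{grimm}; see also \cite{navsalkar}. K\"ohler \cite{kohler} bounds the tracking error of certainty equivalence MPC by the noise and disturbance energy, again for linear parameterizations. The $\sqrt T$ bounds of \cite{boffi,kakade} also use linear parameterizations. General classes are treated in \cite{muehlebach,wang} under persistence of excitation.

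The closest result without excitation is due to Li \cite{hli}, for self-tuning regulation with $P$ parameters that enter nonlinearly. Certainty equivalence with least squares has regret $\widetilde{\mathcal O}(T^{P/(P+2)})$ there, and this is tight for least squares. The classical rate for linear plants is logarithmic \cite{guo}.

In contextual bandits, regret can depend on the number of actions and the logarithm of the class size alone, by randomized exploration \cite{foster,zhang}. Optimism instead pays for the eluder dimension \cite{russo}, and is known to fail on nonlinear classes \cite{dong}. We borrow this viewpoint, with the state in the role of the context. We also use a variant of the star number of \cite{hanneke,frsx}, exponential weights \cite{cbl}, an outlyingness of Stahel--Donoho type \cite{donoho}, and the change-of-measure method for bandit lower bounds \cite{auer,kleinberg,agarwal}.

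\textbf{MPC:} The stability proof in \cite{grimm} rests on the fact that an optimal plan contains a cheap stage. Applying several inputs of each plan is known to shorten the required horizon \cite{grune,alamir}. Our control step combines these two ideas. The new part of the algorithm is the choice of the model.

\textbf{Main Contributions:} We introduce Central Model MPC (CM-MPC), a deterministic certainty equivalence controller, and prove the following.
\begin{enumerate}
\item For any class with covering number $N$, its regret is governed by $d\log N$ (Theorem~\ref{thm:main}). Here $d$ measures only how the next few states depend on the next few inputs. No excitation or identifiability is assumed.
\item This gives the minimax exponent for every finite smoothness order and every $\gamma$, for general and for control-affine systems (Theorem~\ref{thm:minimax}). The exponent is a staircase function of $\gamma$.
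\item The condition $\gamma<2$, a technical hypothesis in \cite{muthirayan}, is the exact threshold for parametric rates in control-affine systems. Below it, the regret is $\mathcal O(m\log N)$ for quadratic-type costs and $\mathcal O(\sqrt{mT\log N})$ for Lipschitz costs. Both are optimal up to a logarithm of $m$ (Theorem~\ref{thm:affine}).
\item In self-tuning regulation with bounded noise, the estimator replaces the exponent $P/(P+2)$ by $m/(m+2)$. It gives logarithmic regret when the input enters affinely (Theorem~\ref{thm:str}).
\end{enumerate}
We are not aware of an earlier minimax rate for learning MPC of nonlinear systems, or of an earlier estimator that makes certainty equivalence rate-optimal for general model classes.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and for the induced norm of linear and multilinear maps. For indices, $[a,b]$ is the set of integers from $a$ to $b$, and $u_{a:b}=(u_a,\dots,u_b)$. The $i$th entry of $u$ is $u[i]$, and $a_+=\max\{a,0\}$. A random vector $\xi$ is $\nu$-sub-Gaussian if $\E e^{\langle a,\xi\rangle}\le e^{\nu^2\norm{a}^2/2}$ for all $a$. A tilde on $\mathcal O$ or $\Theta$ hides powers of $\log T$.

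\section{Problem Formulation and Preliminaries}

\subsection{Problem Statement}

The system and its measurements are
\begin{equation}\label{eq:system}
x_{t+1}=f_{\theta^\star}(t,x_t,u_t),\qquad y_t=x_t+\epsilon_t,
\end{equation}
with $x_t\in\cX\subset\R^n$ and $u_t\in\cU\subset\R^m$. The unknown model $\theta^\star$ belongs to a known set $\Theta$, on which we impose no structure. A model $\theta$ also specifies its initial state. We write $x^\theta_t$ for the state of model $\theta$ under the inputs applied so far, so that $x_t=x_t^{\theta^\star}$.

A policy $\pi$ chooses $u_t$ from $y_{1:t}$, $u_{1:t-1}$ and the cost functions $c_{1:t+M-1}$. Its cost and dynamic regret are
\[
J_T(\pi)=\sum_{t=1}^Tc_t(x_t,u_t),\qquad R_T(\pi)=J_T(\pi)-J_T^\star,
\]
where $J_T^\star$ is the least cost of any input sequence on the true system. Models and costs are defined for all $t\ge1$ and are fixed in advance.

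\begin{assumption}[System model]\label{as:model}
$(i)$ The set $\cU$ is compact, $\cX$ has diameter at most $B>0$, and each $f_\theta(t,\cdot,\cdot)$ maps $\cX\times\cU$ continuously into $\cX$.\\
$(ii)$ Given the past, $\epsilon_t$ is $\nu$-sub-Gaussian.\\
$(iii)$ The costs are continuous and nonnegative. For some $p\in[1,2]$, every $c_t(\cdot,u)^{1/p}$ is $L$-Lipschitz.
\end{assumption}

Part $(i)$ plays the role of open-loop stability in \cite{muthirayan}. In $(iii)$, $p=1$ gives Lipschitz costs, while $p=2$ includes quadratic costs and squared distances to arbitrary sets. Convexity is not needed.

Part $(ii)$ requires centered noise, whereas \cite{muthirayan} allows any bounded noise. For general classes this restriction cannot be dropped. The models $x_{t+1}=u_t\pm\frac12$ with sensor biases $\mp\frac12$ produce identical data, so the cost $|x|^p$ forces linear regret on one of them.

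We measure the size of $\Theta$ by a covering number. Fix a partition of $\Theta$ into $N$ \emph{cells} such that, for any $\theta,\theta'$ in one cell and any input sequence,
\begin{equation}\label{eq:cells}
\norm{x_t^\theta-x_t^{\theta'}}\le B/\sqrt T\qquad\text{for all }t\le 2T.
\end{equation}
For a finite class we can take $N=|\Theta|$. If $\Theta\subset\R^P$ is bounded and $x_t^\theta$ is Lipschitz in $\theta$ with a constant polynomial in $t$, then $\log N=\mathcal O(P\log T)$.

The class is \emph{control-affine} if every $f_\theta$ is affine in $u$. The input gain may be unknown and state dependent. The class is \emph{smooth of order $s$} if $\cU$ is the unit cube and the derivatives in $(x,u)$ satisfy $\norm{D^kf_\theta}\le k!\,\Lambda^k$ for all $k\in[1,s]$. For $s=1$ a Lipschitz bound suffices. The class is \emph{analytic} if these bounds hold for all $k\ge1$.

\subsection{Model Predictive Control: Preliminaries}

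Let $V_t^H(x;\theta)$ be the minimum of $\sum_{j=0}^{H-1}c_{t+j}(x_{t+j},u_{t+j})$ over inputs in $\cU$, for model $\theta$ started from $x$ at time $t$. The following is the assumption of \cite{grimm,muthirayan}.

\begin{assumption}[Stability of the true model]\label{as:stab}
There are $\overline\alpha\ge\underline\alpha>0$ and $\sigma:\cX\to\R_+$ such that
\[
c_t(x,u)\ge\underline\alpha\,\sigma(x),\qquad V_t^M(x;\theta^\star)\le\overline\alpha\,\sigma(x)
\]
for all $t$, all $u\in\cU$, and all states $x$ that the true system can reach at time $t$.
\end{assumption}

The controller knows $\gamma=\overline\alpha/\underline\alpha$ but need not know $\sigma$. Throughout, $M>\gamma$ and
\[
h=\lfloor\gamma\rfloor,\qquad \lambda=\frac{\gamma-1}{h}<1,\qquad \uc_t(x)=\min_{u\in\cU}c_t(x,u).
\]
We say that $\theta$ \emph{passes the test} at time $t$ if
\begin{equation}\label{eq:test}
V_t^{h+1}(x_t^\theta;\theta)\le\gamma\,\uc_t(x_t^\theta).
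\end{equation}
Since $h+1\le M$, the test can be evaluated from the preview. The true model always passes, because $V_t^{h+1}\le V_t^M\le\overline\alpha\sigma\le\gamma\uc_t$. As in \cite{muthirayan}, Assumption~\ref{as:stab} makes $J_T^\star$ bounded, and our upper bounds are bounds on $J_T$ itself.

\subsection{Input Responses and the Star Number}

Let $\cA=\bigcup_{j=0}^h\cU^j$ be the set of input strings of length at most $h$. Fix a time $t$ and past inputs $u_{1:t-1}$. The \emph{response} of model $\theta$ is the map $F:\cA\to\R^n$ that sends a string $v$ of length $j$ to the state $x_{t+j}^\theta$ reached by applying $v$ from time $t$.

\begin{definition}\label{def:star}
Let $\cF$ be a family of maps from a set into $\R^n$, and let $\tau\ge0$. A \emph{$\tau$-star of size $k$} consists of $F_0,F_1,\dots,F_k\in\cF$ and points $v_1,\dots,v_k$ such that, for every $i\in[1,k]$,
\[
\norm{F_i(v_i)-F_0(v_i)}>\tau+\Big(\sum_{l\ne i}\norm{F_l(v_i)-F_0(v_i)}^2\Big)^{1/2}.
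\]
The \emph{star number} $d(\tau)$ of $\Theta$ is the least integer $d\ge1$ such that, for every time and all past inputs, the responses of $\Theta$ contain no $\tau$-star of size greater than $d$.
\end{definition}

Time and past inputs are frozen in this definition. Unlike the eluder dimension, it does not count the ways in which models can differ across the state space.

\section{Algorithms and Regret Performance Guarantees}

CM-MPC divides time into blocks of at most $h$ steps, starting at times $1=t_1<t_2<\cdots$. Each block has an estimation step and a control step. The policy, denoted $\pi_{\rm cm}$, is listed in Algorithm~\ref{alg:cm}. All choices left open are made by fixed measurable rules.

\subsection{Estimation Step}

At time $t_k$, every cell that contains no model passing the test is discarded permanently. Let $I_k$ be the set of remaining cells. From each $i\in I_k$ we take a model $\theta_{k,i}$ that passes the test, and we let $F_i$ be its response. The cells carry exponential weights $w(i)$, which sum to one and are based on past prediction errors. Define
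\begin{equation}\label{eq:out}
\bar F=\sum_iw(i)F_i,\qquad S(v)=\sum_iw(i)\norm{F_i(v)-\bar F(v)}^2,\qquad
\out(i)=\sup_{v}\frac{\big(\norm{F_i(v)-\bar F(v)}-\tau\big)_+^2}{S(v)},
\end{equation}
with $0/0=0$. The \emph{outlyingness} $\out(i)$ is the largest squared standard score of model $i$ over all input strings, after allowing a tolerance $\tau$. The estimate is the model of least outlyingness, which we call the \emph{central model}.

Neither of the obvious alternatives would do. The mean $\bar F$ predicts well, but it need not be the response of any model, and it may admit no good plan. The best fitting model that passes the test has a good plan, but it may be wrong precisely on that plan.

\subsection{Control Step}

We solve the ordinary MPC problem for the central model and follow the plan until its cheapest stage. Consecutive blocks share one measurement. We therefore keep separate weights for odd and even blocks, so that no decision depends on a measurement later used to score it.

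\begin{algorithm}[ht]
\caption{CM-MPC Algorithm}\label{alg:cm}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the cells, $\gamma$, $\tau$, and $\eta=1/(4\nu^2+(h+1)B^2)$
\STATE Set $t_1=1$ and $\mathcal L^0(i)=\mathcal L^1(i)=0$ for all cells $i$
\FOR{$k=1,2,\dots$}
\STATE \textbf{Estimation Step:} find $I_k$ and $\theta_{k,i}$, $i\in I_k$, using the test \eqref{eq:test} at time $t_k$
\STATE Set $w_k(i)\propto\exp(-\eta\mathcal L^{k\bmod2}(i))$ on $I_k$
\STATE Set $\hat\theta_k=\theta_{k,i}$ for an $i\in I_k$ that minimizes $\out(i)$ under $w_k$
\STATE \textbf{Control Step:} find inputs $\bar u_{0:h}$ attaining $V_{t_k}^{h+1}(x_{t_k}^{\hat\theta_k};\hat\theta_k)$, with planned stage costs $\hat c_0,\dots,\hat c_h$
\STATE Choose $j_k\in[1,h]$ minimizing $\hat c_j$, apply $\bar u_{0:j_k-1}$, and set $t_{k+1}=t_k+j_k$
\STATE For each $i\in I_k$, add $\sum_{t=t_k}^{t_{k+1}}\norm{x_t^{\theta_{k,i}}-y_t}^2$ to $\mathcal L^{k\bmod2}(i)$
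\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Performance Guarantees}

In Theorems~\ref{thm:main}--\ref{thm:affine}, Assumptions~\ref{as:model} and~\ref{as:stab} hold, $M>\gamma$, $T\ge h$, $\delta\in(0,1)$, and $\ell=\log(4N/\delta)$. The lower bounds apply to all policies, including randomized policies with unlimited preview.

\begin{theorem}[Regret of the CM-MPC algorithm]\label{thm:main}
For every model class and every $\tau\ge0$, with probability at least $1-\delta$,
\[
R_T(\pi_{\rm cm})\le C_\gamma\Big[\uc_1(x_1)+L^pT^{1-p/2}\Big(d(\tau)(\nu^2+hB^2)\,\ell+T\tau^2\Big)^{p/2}\Big],
\]
where $C_\gamma$ depends only on $\gamma$.
\end{theorem}

\begin{theorem}[Minimax regret]\label{thm:minimax}
Consider classes that are smooth of order $s$, and put
\begin{equation}\label{eq:q}
\beta=\frac{ps}{2s+q},\qquad
q=\begin{cases}m\lfloor\gamma\rfloor&\text{for general classes},\\ m(\lfloor\gamma\rfloor-1)&\text{for control-affine classes}.\end{cases}
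\end{equation}
$(i)$ If $T\ge\ell$ and $\tau=(\ell/T)^{s/(2s+q)}$, then with probability at least $1-\delta$,
\[
R_T(\pi_{\rm cm})\le C\,T^{1-\beta}\ell^{\beta}.
\]
The constant $C$ depends only on $m,s,\gamma,B,L,\Lambda,\nu$ and $\uc_1(x_1)$.\\
$(ii)$ Let $q\ge1$. For all large $T$ there are a fixed cost and a class of at most $T$ time-invariant models of the given type such that every policy has
\[
\max_{\theta^\star}\E R_T\ge c\,T^{1-\beta}.
\]
The noise is standard Gaussian, and $c>0$, $B$, $L$, $\Lambda$ depend only on $m,s,\gamma$. Every model in the class satisfies Assumption~\ref{as:stab} for every $M$.
\end{theorem}

The remaining case $q=0$ needs no smoothness, and we can also identify the dependence on $m$ and $N$.

\begin{theorem}[Control-affine systems with $\gamma<2$]\label{thm:affine}
$(i)$ If the class is control-affine, $\gamma<2$ and $\tau=0$, then with probability at least $1-\delta$,
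\[
R_T(\pi_{\rm cm})\le C\,T^{1-p/2}(m\ell)^{p/2},
\]
where $C$ depends only on $\gamma,B,L,\nu$ and $\uc_1(x_1)$.\\
$(ii)$ For all $m,k\ge1$ and $T>mk$ there is a control-affine class of $N=(m+1)^k$ models, with $\gamma=B=L=\nu=1$, on which every policy has $\max_{\theta^\star}\E R_T\ge c\,T^{1-p/2}(mk)^{p/2}$. Here $c>0$ is universal.
\end{theorem}

\begin{remark}
Proposition~\ref{prop:cost} below gives $J_T(\pi_{\rm cm})=\mathcal O(T)$ surely. Taking $\delta=1/T$, the upper bounds therefore hold in expectation too. So the minimax regret over classes with $\log N=\mathcal O(\log T)$ is $\widetilde\Theta(T^{1-\beta})$. For control-affine classes and $p=2$, it is logarithmic for $\gamma<2$ and $\widetilde\Theta(T^{m/(2s+m)})$ at $\gamma=2$. A preview longer than $\lfloor\gamma\rfloor+1$ does not improve the exponent.
\end{remark}

\begin{remark}
With exact measurements, all models can be restarted from the measured state at the beginning of each block, and responses are defined from that state. The proofs are unchanged, and \eqref{eq:cells} is then needed only over $h$ steps from a common state. In that case $\log N=\mathcal O(P\log T)$ for every bounded family that is Lipschitz in $(\theta,x)$, even if nearby trajectories diverge.
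\end{remark}

\begin{remark}
The guarantees are statistical. Algorithm~\ref{alg:cm} enumerates the cells and solves nonconvex problems over $h+1$ steps. We do not claim a running time polynomial in the number of parameters.
\end{remark}

\subsection{Unstable Plants and Process Noise}

The estimator also applies when signals are not bounded in advance. Consider the self-tuning regulation problem
\[
y_{t+1}=f_{\theta^\star}(z_t,u_t)+\epsilon_{t+1},\qquad R_T=\sum_{t=1}^T\norm{f_{\theta^\star}(z_t,u_t)-r_{t+1}}^2 .
\]
Here $u_t\in\R^m$, the regressor $z_t$ is a known function of $y_{1:t}$ and $u_{1:t-1}$, and the reference $r_{t+1}$ is previewed at time $t$. The expectation of $R_T$ is the excess tracking cost over the minimum variance regulator that knows $\theta^\star$.

\begin{assumption}[Self-tuning regulation]\label{as:str}
There are known $\Gamma\ge1$, $\rho\in(0,1)$ and $\nu\ge0$ such that:\\
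$(i)$ $\Theta$ lies in the unit ball of $\R^P$, and $\norm{f_\theta(z,u)-f_{\theta'}(z,u)}\le\Gamma(1+\norm z+\norm u)\norm{\theta-\theta'}$.\\
$(ii)$ $\norm{y_1}\le\Gamma$, $\norm{r_t}\le\Gamma$, and $f_{\theta^\star}(z_t,u)=r_{t+1}$ always has a solution in $\cU_t=\{u:\norm u\le\Gamma(1+\norm{z_t})\}$.\\
$(iii)$ Along every trajectory, $\norm{z_t}\le\Gamma\zeta_t$, where $\zeta_t=1+\sum_{j=1}^t\rho^{t-j}\norm{y_j}$.\\
$(iv)$ The noise is a martingale difference sequence with $\norm{\epsilon_t}\le\nu$.
\end{assumption}

Parts $(i)$--$(iii)$ are the growth, invertibility and minimum phase conditions of \cite{hli}, with invertibility required only of the true model. Unlike \cite{hli}, we assume bounded noise, known constants and a known horizon.

We adapt CM-MPC as follows. Blocks have length one, and the cells have diameter at most $1/T$ in $\R^P$. A model passes the test at time $t$ if $f_\theta(z_t,u)=r_{t+1}$ is solvable in $\cU_t$ and $\norm{f_\theta(z_j,u_j)-y_{j+1}}\le\nu$ for all $j<t$. Its response is $f_\theta(z_t,\cdot)$ on $\cU_t$. We apply a solution $u_t\in\cU_t$ for the central model. There is one set of weights, updated with the losses $\norm{f_{\theta_{t,i}}(z_t,u_t)-y_{t+1}}^2$. The values of $\eta$ and $\tau$ are given in the proof.

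\begin{theorem}[Regret in self-tuning regulation]\label{thm:str}
Suppose Assumption~\ref{as:str} holds and $\ell=P\log(5T)+\log(4/\delta)\le T$. Then all closed-loop signals are bounded by a constant independent of $T$. With probability at least $1-\delta$,
\[
R_T\le C_0+\begin{cases}C\,m\,\ell&\text{if every $f_\theta$ is affine in $u$},\\ C\,T^{m/(m+2)}\ell^{2/(m+2)}&\text{if every $f_\theta$ is $\Gamma$-Lipschitz in $u$}.\end{cases}
\]
Here $C$ depends only on $\Gamma,\rho,\nu$, and on $m$ in the second case. The transient $C_0$ does not depend on $T$ or $\delta$.
\end{theorem}

Our bound on $C_0$ is doubly exponential in $P$, and we have not tried to optimize it.

\section{Regret Analysis}\label{sec:analysis}

Let $K\le T$ be the number of blocks that start by time $T$. Define the prediction error of the central model and the weighted average error in block $k$ by
\[
\Delta_k^2=\sum_{t=t_k}^{t_{k+1}}\norm{x_t^{\hat\theta_k}-x_t}^2,\qquad
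\cE_k=\sum_{i\in I_k}w_k(i)\sum_{t=t_k}^{t_{k+1}}\norm{x_t^{\theta_{k,i}}-x_t}^2 .
\]
We bound the cost by the $\Delta_k$, each $\Delta_k$ by $\cE_k$, and the sum of the $\cE_k$ by $\log N$. The propositions are proved in Appendix~\ref{app:upper}.

\subsection{From Cost to Prediction Error}

A plan that passes the test has a stage whose cost is at most $\lambda$ times the current level. Stopping there gives a contraction, perturbed only by errors on the part of the plan that was executed. Those errors are visible in the data, which is why no exploration is needed.

\begin{proposition}[Cost of CM-MPC]\label{prop:cost}
Under Assumptions~\ref{as:model} and~\ref{as:stab}, for every noise realization,
\[
J_T(\pi_{\rm cm})\le\frac{2\gamma}{(1-\sqrt\lambda)^2}\Big(\uc_1(x_1)+(4L)^p\sum_{k=1}^K\Delta_k^p\Big).
\]
\end{proposition}

\subsection{Error of the Central Model}

The inputs are chosen after the model, and the optimizer may steer toward the model's errors. We therefore need one model that is nearly as accurate as the weighted average for all inputs at once, whatever the true state turns out to be. The next result says that such a model always exists. It is the main step of the analysis.

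\begin{proposition}[A central model exists]\label{prop:central}
Let $\cF$ contain no $\tau$-star of size greater than $d$, where $d\ge1$ is an integer. Let finitely many $F_i\in\cF$ have positive weights $w(i)$ summing to one, and let $\hat\imath$ minimize the outlyingness \eqref{eq:out}. Then $\out(\hat\imath)\le16d$. Moreover, for all $v$ and all $x\in\R^n$,
\begin{equation}\label{eq:central}
\norm{F_{\hat\imath}(v)-x}^2\le2\tau^2+34d\sum_iw(i)\norm{F_i(v)-x}^2 .
\end{equation}
\end{proposition}

\subsection{The Weighted Average Error}

The next statement is a standard type of bound for exponential weights, in a form that allows cells to be discarded.

\begin{proposition}[Exponential weights]\label{prop:weights}
Let $(\mathcal G_k)$ be a filtration, and let $[1,N]\supseteq I_1\supseteq I_2\supseteq\cdots$ all contain a fixed index $i^\star$. Let $I_k$ and the vectors $X_k$ and $X_{k,i}$, $i\in I_k$, be $\mathcal G_{k-1}$-measurable. Let $Y_k=X_k+\xi_k$ be $\mathcal G_k$-measurable, with $\xi_k$ being $\nu$-sub-Gaussian given $\mathcal G_{k-1}$. For $b>0$ put $\eta=1/(4\nu^2+b^2)$, and let $w_k(i)\propto\exp(-\eta\sum_{l<k}\norm{X_{l,i}-Y_l}^2)$ on $I_k$. Then with probability at least $1-\delta$, for all $K$,
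\[
\sum_{k\le K}\sum_{i\in I_k}w_k(i)\min\{\norm{X_{k,i}-X_k}^2,b^2\}\le\frac8\eta\log\frac{2N}\delta+6\sum_{k\le K}\norm{X_{k,i^\star}-X_k}^2 .
\]
\end{proposition}

\subsection{Bounds on the Star Number}

A response is a function of at most $mh$ real variables, whatever the state dimension. For control-affine models it is affine in the last $m$ of them.

\begin{proposition}[Star numbers]\label{prop:star}
Let $\tau\in(0,1]$.\\
$(i)$ If the class is control-affine and $\gamma<2$, then $d(0)\le2(m+2)$.\\
$(ii)$ If the class is smooth of order $s$, then $d(\tau)\le C\tau^{-q/s}$, with $q$ as in \eqref{eq:q} and $C=C(m,h,s,\Lambda)$.\\
$(iii)$ If the class is analytic, then $d(\tau)\le C\log^{mh}(2/\tau)$, with $C=C(m,h,\Lambda)$.
\end{proposition}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cell $i^\star$ of $\theta^\star$ is never discarded, since $\theta^\star$ passes every test. Let $\mathcal H_t$ be the history up to and including $y_t$, with $\mathcal H_0$ trivial and $t_0=0$.

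The weights $w_k$ use only the measurements of blocks $k-2,k-4,\dots$, and the last of these is $y_{t_{k-1}}$. The test and the responses use only past inputs and the fixed costs. By induction, $t_k$, $t_{k+1}$, $I_k$, the models $\theta_{k,i}$ and the inputs $u_{1:t_{k+1}-1}$ are $\mathcal H_{t_{k-1}}$-measurable, and each $t_k$ is a stopping time. The true and predicted states of block $k$ are therefore $\mathcal H_{t_{k-1}}$-measurable as well.

Stack $x_t$, $x_t^{\theta_{k,i}}$ and $\epsilon_t$ over $t\in[t_k,t_{k+1}]$ into vectors $X_k$, $X_{k,i}$ and $\xi_k$, padded with zeros to a common length. Since $t_k>t_{k-1}$, the tower property shows that $\xi_k$ is $\nu$-sub-Gaussian given $\mathcal H_{t_{k-1}}$. It is $\mathcal H_{t_{k+1}}$-measurable. Hence Proposition~\ref{prop:weights} applies to the odd blocks and to the even blocks separately.

We use it with confidence $\delta/2$ and $b^2=(h+1)B^2$, for which the truncation is inactive. By \eqref{eq:cells}, $\sum_{k\le K}\norm{X_{k,i^\star}-X_k}^2\le K(h+1)B^2/T\le1/\eta$. So, with probability at least $1-\delta$,
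\[
\sum_{k\le K}\cE_k\le\frac{16\ell+6}\eta\le84(\nu^2+hB^2)\,\ell .
\]

Next apply \eqref{eq:central} with $v=u_{t_k:t-1}$ and $x=x_t$, for each $t\in[t_k,t_{k+1}]$. This gives $\Delta_k^2\le2(j_k+1)\tau^2+34d(\tau)\cE_k$. Since $\sum_{k\le K}(j_k+1)\le2(T+h)\le4T$,
\[
\sum_{k\le K}\Delta_k^2\le8T\tau^2+3000\,d(\tau)(\nu^2+hB^2)\,\ell .
\]
H\"older's inequality gives $\sum_k\Delta_k^p\le T^{1-p/2}(\sum_k\Delta_k^2)^{p/2}$. The theorem now follows from Proposition~\ref{prop:cost} and $J_T^\star\ge0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:minimax}$(i)$ and~\ref{thm:affine}$(i)$]
The value of $\tau$ in Theorem~\ref{thm:minimax} satisfies $\tau^{-q/s}\ell=T\tau^2$. Theorem~\ref{thm:main} and Proposition~\ref{prop:star}$(ii)$ then bound the regret by a constant times $1+T\tau^p$, and $T\tau^p=T^{1-\beta}\ell^\beta\ge1$. Theorem~\ref{thm:affine}$(i)$ follows in the same way from Proposition~\ref{prop:star}$(i)$.
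\end{proof}

The lower bounds are proved in Appendix~\ref{app:lower}, and Theorem~\ref{thm:str} in Appendix~\ref{app:str}.

\section{Examples}

We illustrate the results on three classes. In the first two, the true model is assumed to satisfy Assumption~\ref{as:stab}, and the constants of Assumption~\ref{as:model} are treated as fixed.

\textit{Example 1 (recurrent networks):} Let $x_{t+1}=\tanh(W_1x_t+W_2u_t+b)$, with $\norm{W_1}\le1$ and $P$ bounded unknown parameters. The class is analytic. It is nonexpansive in $x$, so $\log N=\mathcal O(P\log T)$. Taking $\tau=T^{-1/2}$, the regret is $\mathcal O(P\log^{1+mh}T)$ for quadratic costs and $\widetilde{\mathcal O}(\sqrt{PT})$ for Lipschitz costs. The weights need not be identifiable.

\textit{Example 2 (unknown drift and input gain):} Let $x_{t+1}=f_\theta(x_t)+g_\theta(x_t)u_t$, where $f_\theta$ and $g_\theta$ are ReLU networks with $P$ weights. Suppose $\log N=\mathcal O(P\log T)$ and $\gamma<2$. Then the regret for quadratic costs is $\mathcal O(mP\log T)$. The class may contain models with zero input gain.

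\textit{Example 3 (optimism fails):} Let $\cX$ and $\cU$ be the unit interval, $x_1=1$ and $c_t=x^2$, with exact measurements. For $i\in[1,T]\cup\{\infty\}$, model $i$ is
\[
x_{t+1}=\tfrac13(1-u_t)x_t+u_t\mathbf 1\{t\ne i\},
\]
and the true model is $i=\infty$. The input $u=0$ shows that every model satisfies Assumption~\ref{as:stab} with $\gamma=9/8$. CM-MPC therefore has regret $\mathcal O(\log T)$.

Now consider MPC that optimizes jointly over the inputs and the models consistent with the data. If all earlier inputs were $1$, then $x_t=1$ and model $t$ is consistent. That model with $u_t=1$ is the only choice that makes all later planned costs zero. So this controller plays $u_t=1$ at every step, and its regret is at least $T-9/8$. Model $t$ is also an exact least squares estimate at time $t$.

\section{Conclusion}

The standard stability assumption of MPC, imposed on the true system alone, is enough for learning to control general nonlinear systems with a fixed preview. The minimax exponent is set by the number of inputs, the smoothness of the dynamics and costs, and the integer part of $\overline\alpha/\underline\alpha$. Certainty equivalence attains it when the estimate is a central model. Two problems remain open: computing such a model efficiently for large parametric classes, and handling process noise when several steps are needed to reduce the cost.

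\appendices

\section{Proofs of the Results in Section~\ref{sec:analysis}}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:cost}}

\begin{proof}
The function $\uc_t^{1/p}$ is $L$-Lipschitz, as a minimum of $L$-Lipschitz functions. Put
\[
\psi_k=\uc_{t_k}(x_{t_k})^{1/p},\qquad\hat\psi_k=\uc_{t_k}(x_{t_k}^{\hat\theta_k})^{1/p},\qquad\kappa=\lambda^{1/p}\le\sqrt\lambda .
\]
Then $\hat\psi_k\le\psi_k+L\Delta_k$.

The model $\hat\theta_k$ passes the test, so $\sum_{j=0}^h\hat c_j\le\gamma\hat\psi_k^p$. Also $\hat c_0\ge\hat\psi_k^p$. The cheapest of the other $h$ stages therefore has $\hat c_{j_k}\le\lambda\hat\psi_k^p$. Hence
\begin{equation}\label{eq:contract}
\psi_{k+1}\le c_{t_{k+1}}(x_{t_{k+1}},\bar u_{j_k})^{1/p}\le\hat c_{j_k}^{1/p}+L\Delta_k\le\kappa\psi_k+2L\Delta_k .
\end{equation}
By Minkowski's inequality and $j_k\le h\le\gamma$, the cost incurred in block $k$ satisfies
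\begin{equation}\label{eq:block}
\Big(\sum_{t=t_k}^{t_{k+1}-1}c_t(x_t,u_t)\Big)^{1/p}\le\Big(\sum_{j<j_k}\hat c_j\Big)^{1/p}+Lh^{1/p}\Delta_k\le\gamma^{1/p}(\psi_k+2L\Delta_k).
\end{equation}

Let $\norm\cdot_p$ be the $p$-norm of a sequence indexed by $k\in[1,K]$. From \eqref{eq:contract}, $\norm\psi_p\le\psi_1+\kappa\norm\psi_p+2L\norm\Delta_p$. Combining this with \eqref{eq:block},
\[
J_T^{1/p}\le\gamma^{1/p}\big(\norm\psi_p+2L\norm\Delta_p\big)\le\frac{\gamma^{1/p}}{1-\kappa}\big(\psi_1+4L\norm\Delta_p\big).
\]
Raise both sides to the power $p\le2$ and use $(a+b)^p\le2(a^p+b^p)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:central}}

\begin{proof}
Draw indices $i_0,i_1,\dots,i_{2d}$ independently from $w$, and put $G_l=F_{i_l}$. Call a position $l\in[1,2d]$ \emph{dominated} if, for every $v$,
\[
\norm{G_l(v)-G_0(v)}\le\tau+\Big(\sum_{l'\ne l}\norm{G_{l'}(v)-G_0(v)}^2\Big)^{1/2}.
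\]
Each position that is not dominated violates this inequality at some point. The violation persists when the sum is restricted to the positions that are not dominated. Those positions thus form a $\tau$-star with center $G_0$, so there are at most $d$ of them.

By symmetry, position $1$ is dominated with probability at least $1/2$. Hence there is an index $i$ such that this event has probability at least $1/2$ given $i_1=i$. Fix this $i$ and any $v$. Whenever $i_1=i$ and position $1$ is dominated, the triangle inequality gives
\[
\big(\norm{F_i(v)-\bar F(v)}-\tau\big)_+^2\le2\norm{G_0(v)-\bar F(v)}^2+2\sum_{l=2}^{2d}\norm{G_l(v)-G_0(v)}^2 .
\]
The left side is deterministic. The right side is nonnegative and independent of $i_1$, with mean $2S(v)+4(2d-1)S(v)\le8dS(v)$. By Markov's inequality, the left side is at most $16dS(v)$. The index $i$ does not depend on $v$, so $\out(\hat\imath)\le\out(i)\le16d$.

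For the second claim, the triangle and Cauchy--Schwarz inequalities give
\[
\norm{F_{\hat\imath}(v)-x}\le\tau+\sqrt{16dS(v)}+\norm{\bar F(v)-x}\le\tau+\sqrt{(16d+1)\big(S(v)+\norm{\bar F(v)-x}^2\big)}.
\]
Finally, $S(v)+\norm{\bar F(v)-x}^2=\sum_iw(i)\norm{F_i(v)-x}^2$. Squaring gives \eqref{eq:central}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}

\begin{proof}
Put $E_{k,i}=X_{k,i}-X_k$ and
\[
g_{k,i}=\norm{X_{k,i}-Y_k}^2-\norm{\xi_k}^2=\norm{E_{k,i}}^2-2\langle E_{k,i},\xi_k\rangle .
\]
The weights are unchanged if the losses are replaced by $g_{k,i}$. Let $Z_k=\sum_iw_k(i)e^{-\eta g_{k,i}}$ and $W_k=\sum_{i\in I_k}\exp(-\eta\sum_{l\le k}g_{l,i})$, with $W_0=N$. The sets $I_k$ decrease, so $Z_k\ge W_k/W_{k-1}$. Therefore
\begin{equation}\label{eq:product}
\prod_{k\le K}Z_k\ge\frac1N\exp\Big(-\eta\sum_{k\le K}g_{k,i^\star}\Big).
\end{equation}

Let $A_k=\sum_iw_k(i)\min\{\norm{E_{k,i}}^2,b^2\}$. We have $2\eta^2\nu^2\le\eta/2$ and $\eta b^2\le1$. Using $e^{-a}\le1-a/2$ for $0\le a\le1$,
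\[
\E[Z_k\mid\mathcal G_{k-1}]\le\sum_iw_k(i)e^{-\eta\norm{E_{k,i}}^2/2}\le1-\eta A_k/4\le e^{-\eta A_k/4}.
\]
Thus $\prod_{k\le K}Z_ke^{\eta A_k/4}$ is a nonnegative supermartingale starting at one. By the sub-Gaussian property, so is
\[
\exp\Big(\sum_{k\le K}\big(-2\eta\langle E_{k,i^\star},\xi_k\rangle-\tfrac\eta2\norm{E_{k,i^\star}}^2\big)\Big).
\]
By Ville's maximal inequality, with probability at least $1-\delta$ both stay below $2/\delta$ for all $K$. On that event, \eqref{eq:product} gives
\[
\frac\eta4\sum_{k\le K}A_k\le\log\frac{2N}\delta+\eta\sum_{k\le K}g_{k,i^\star}\le2\log\frac{2N}\delta+\frac{3\eta}2\sum_{k\le K}\norm{E_{k,i^\star}}^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:star}}

\begin{lemma}\label{lem:pieces}
Let the domain of $\cF$ be a union of $Q$ pieces. Suppose each piece has a feature map $\phi$ into $\R^D$ such that, on that piece, every $F\in\cF$ is uniformly within $\omega$ of $H\phi$ for some matrix $H$. If $\tau\ge4\omega\sqrt D$, then every $\tau$-star has size less than $2DQ$.
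\end{lemma}

\begin{proof}
Otherwise some piece contains $2D$ of the points $v_i$, and keeping only these leaves a $\tau$-star. On that piece, $F_i-F_0$ is within $2\omega$ of $H_i\phi$ for some matrix $H_i$. Since $2\omega(1+\sqrt{2D-1})\le4\omega\sqrt D\le\tau$, the star inequalities imply
\[
\norm{H_i\phi(v_i)}^2>\sum_{l\ne i}\norm{H_l\phi(v_i)}^2 .
\]
Put $\Sigma=\sum_lH_l^\top H_l$, with pseudoinverse $\Sigma^\dagger$. The last inequality says that $\norm{H_i\phi(v_i)}^2>\frac12\phi(v_i)^\top\Sigma\phi(v_i)$.

The rows of $H_i$ lie in the range of $\Sigma$. By Cauchy--Schwarz, $\norm{H_i\phi}^2\le\operatorname{tr}(H_i\Sigma^\dagger H_i^\top)\,\phi^\top\Sigma\phi$ for every $\phi$. So each of these $2D$ traces exceeds $1/2$. But their sum is $\operatorname{tr}(\Sigma^\dagger\Sigma)\le D$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
In case $(i)$, $h=1$, so $\cA$ consists of $\cU$ and the empty string. Every response is linear in the features $\phi(\emptyset)=(1,0,0)$ and $\phi(u)=(0,1,u)$. Apply Lemma~\ref{lem:pieces} with $Q=1$, $D=m+2$ and $\omega=0$.

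For the other cases, suppose that $f$ and $G$ obey the derivative bounds $k!\Lambda^k$ and $k!\Lambda_1^k$ up to some order. Up to that order, the Fa\`a di Bruno formula gives
\[
\norm{D^k(f\circ G)}\le k!\,\Lambda_1^k\sum_{j=1}^k\binom{k-1}{j-1}\Lambda^j\le k!\,\big(\Lambda_1(1+\Lambda)\big)^k .
\]
By induction on $j\le h$, every response restricted to $\cU^j$ has $\norm{D^kF}\le k!\,\bar\Lambda^k$, where $\bar\Lambda\ge1$ depends only on $\Lambda$ and $h$. On a cube of diameter $\varrho$, its Taylor polynomial of degree $k-1$ has error at most $(\bar\Lambda\varrho)^k$ and uses at most $k^{mh}$ monomials. For $k=1$ this needs only Lipschitz continuity.

For $(ii)$, take $k=s$ and let $\varrho$ be a small constant multiple of $\tau^{1/s}$. The set $\cA$ is covered by $\mathcal O(\varrho^{-mh})$ cubes, and Lemma~\ref{lem:pieces} gives the claim for general classes.

For control-affine classes, write a string of length $h$ as $(v,u)$, where $u$ is the last input. With $\mathbf e_i$ the unit vectors,
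\[
F(v,u)=F(v,0)+\sum_{i=1}^mu[i]\big(F(v,\mathbf e_i)-F(v,0)\big).
\]
So it suffices to subdivide in $v$, and to use as features the monomials in $v$ multiplied by $1,u[1],\dots,u[m]$. The error grows by a factor of at most $2m+1$. The number of pieces, including those for shorter strings, is $\mathcal O(\varrho^{-m(h-1)})$.

For $(iii)$, take $\varrho=1/(2\bar\Lambda)$, so that the number of pieces is constant. Take the least $k\ge1$ with $4\cdot2^{-k}k^{mh/2}\le\tau$. Then $k=\mathcal O(\log(2/\tau))$, and Lemma~\ref{lem:pieces} applies with $D=k^{mh}$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

We use the following standard fact. Run one policy on two systems with standard Gaussian measurement noise. Let $x_t$ and $x_t'$ be their states under the same inputs, and let $\E$ and $\E'$ be the corresponding expectations. By the chain rule, the relative entropy between the two records is $\frac12\E'\sum_t\norm{x_t-x_t'}^2$. By Pinsker's inequality, every statistic $Z$ with $0\le Z\le\bar Z$ satisfies
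\begin{equation}\label{eq:pinsker}
\E Z\le\E'Z+\frac{\bar Z}2\Big(\E'\sum_t\norm{x_t-x_t'}^2\Big)^{1/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:minimax}$(ii)$}

\begin{proof}
The cost will vanish only when the last $h$ inputs follow a secret periodic sequence. Let the period be $k=h$ in the general case and $k=h-1$ in the control-affine case, so that $q=mk$.

\emph{Construction.} Put $g=\lceil(4hT)^{1/(2s+q)}\rceil$ and $a=g^{-s}$. Divide $\cU$ into $g^m$ equal cubes, with set of centers $\mathcal Z$. Fix a smooth function $\varphi$ on $\R^m$, supported in $(-\frac12,\frac12)^m$, with $0\le\varphi\le1$ and $\varphi(0)=1$. For a set of words $W\subset\mathcal Z^j$ and $v\in\cU^j$, define
\[
\Phi_W(v)=\sum_{z\in W}\prod_{i=1}^j\varphi\big(g(v_i-z_i)\big).
\]
The terms have disjoint supports. Hence $0\le\Phi_W\le1$, and the derivatives of $a\Phi_W$ of orders $1$ to $s$ are bounded independently of $g$.

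A model $\theta$ is a $k$-periodic sequence in $\mathcal Z$, taken up to shifts. The number $N$ of models satisfies $g^q/h\le N\le g^q$, so $4\le N\le T$ for large $T$. Let $W_j(\theta)$ be the set of words formed by $j$ consecutive terms of $\theta$. The sets $W_k(\theta)$ are pairwise disjoint. Put $W=\bigcup_\theta W_h(\theta)$, which does not depend on the true model.

The state is $(v,e)$, with $v\in\cU^h$ and $0\le e\le1$, and it starts at $(0,a)$. The dynamics and cost are
\[
v^+=(v_2,\dots,v_h,u),\qquad e^+=a\big(1-\Phi_{W_k(\theta)}(v^+_{1:k})\big),\qquad c=\sigma=\max\{e,\ a(1-\Phi_W(v))\}^p .
\]
The constants $B$, $L$ and $\Lambda$ depend only on $m,h,s$. If $k=h-1$, then $e^+$ does not depend on $u$, so the class is control-affine.

\emph{The stability assumption.} Every reachable state has $e=a(1-\Phi_{W_k(\theta)}(v_{1:k}))$. A word $z\in\mathcal Z^h$ lies in $W_h(\theta)$ if and only if $z\in W$ and $z_{1:k}\in W_k(\theta)$. Since the supports are disjoint and $\varphi\le1$, it follows that $\min\{\Phi_{W_k(\theta)}(v_{1:k}),\Phi_W(v)\}=\Phi_{W_h(\theta)}(v)$. So on reachable states
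\[
\sigma^{1/p}=a\big(1-\Phi_{W_h(\theta)}(v)\big).
\]
Choose $z\in W_h(\theta)$ whose term in $\Phi_{W_h(\theta)}(v)$ is nonzero, or any $z\in W_h(\theta)$ if there is none. Apply as inputs the terms that follow $z$ in $\theta$. After $j$ steps, the value of $\Phi_{W_h(\theta)}$ is at least $\prod_{i=j+1}^h\varphi(g(v_i-z_i))$. This is at least its initial value, and equals $1$ for $j\ge h$.

Thus the cost never exceeds its initial value and vanishes from step $h$ on. Hence $V_t^M\le h\sigma\le\gamma\sigma$ for every $M$, and $J_T^\star\le ha^p$.

\emph{The regret.} Let $\E'$ refer to the auxiliary system with the same dynamics for $v$ and with $e\equiv a$. Let $T_\theta$ count the times $t\le T$ at which $\Phi_{W_k(\theta)}(v_{1:k})>0$. By disjointness, $\sum_\theta T_\theta\le T$. So some $\theta$ has $\E'T_\theta\le T/N$. For this $\theta$,
\[
\E'\sum_{t\le T}\norm{x_t-x_t'}^2\le\frac{a^2T}N\le\frac{hT}{g^{2s+q}}\le\frac14 .
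\]
By \eqref{eq:pinsker}, $\E T_\theta\le T/N+T/4\le T/2$ under model $\theta$. At every time not counted by $T_\theta$, the cost is $a^p$. Therefore $\E R_T\ge a^p(T/2-h)$. Since $a^p=g^{-ps}$ is of order $T^{-\beta}$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:affine}$(ii)$}

\begin{proof}
We adapt the construction of \cite{agarwal}. Let $\cU=\{u\ge0:\sum_{i=1}^mu[i]\le1\}$, and write $u[0]=1-\sum_{i=1}^mu[i]$. Put $T_0=\lfloor(T-1)/k\rfloor$, so that $T_0\ge\max\{m,T/(4k)\}$. Put $a^2=(m+1)/(4T_0)\le1$.

Split the first $kT_0$ steps into $k$ segments of length $T_0$. A model is a vector $\theta\in\{0,\dots,m\}^k$. Let $x_1=0$, let $x_{t+1}=a(1-u_t[\theta_j])$ for $t$ in segment $j$, and let $x_{t+1}=0$ afterwards. Take $c=\sigma=x^p$. The next state can always be made zero, so $\gamma=1$ and $J_T^\star=0$.

Fix a segment $j$ and all entries of $\theta$ except $\theta_j$. Let $\E_i$ refer to $\theta_j=i$, and let $\E'$ refer to the system with $x_{t+1}=a$ throughout this segment. Let $T_i$ be the sum of $u_t[i]$ over the segment. Then $\sum_iT_i=T_0$, and $\sum_t\norm{x_t-x_t'}^2\le a^2T_i$ for model $i$. Averaging \eqref{eq:pinsker} over $i$ and using concavity of the square root,
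\[
\frac1{m+1}\sum_{i=0}^m\E_iT_i\le\frac{T_0}{m+1}+\frac{T_0}2\Big(\frac{a^2T_0}{m+1}\Big)^{1/2}\le\frac34T_0 .
\]
By Jensen's inequality, for uniformly random $\theta$ each segment causes an expected cost of at least $T_0(a/4)^p$. The expected regret is therefore at least
\[
kT_0^{1-p/2}\Big(\frac{m+1}{64}\Big)^{p/2}\ge c\,T^{1-p/2}(mk)^{p/2}.\qedhere
\]
\end{proof}

Taking $m=k=1$ and adding inputs that have no effect gives a smooth class on the unit cube. This supplies the exponent $1-p/2$ for the case $q=0$ of Theorem~\ref{thm:minimax}.

\section{Proof of Theorem~\ref{thm:str}}\label{app:str}

\begin{proof}
The true model passes every test. Let $\hat\theta_t$ be the central model, and put $\Delta_t=\norm{f_{\hat\theta_t}(z_t,u_t)-f_{\theta^\star}(z_t,u_t)}$. Since $f_{\hat\theta_t}(z_t,u_t)=r_{t+1}$, we have $R_T=\sum_t\Delta_t^2$. With $\Gamma_1=\Gamma(1+\Gamma)^2$, Assumption~\ref{as:str} gives
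\begin{equation}\label{eq:str}
\norm{f_\theta(z_t,u_t)-f_{\theta'}(z_t,u_t)}\le\Gamma_1\zeta_t\norm{\theta-\theta'},\qquad
\zeta_{t+1}\le\rho\zeta_t+1+\Gamma+\nu+\Delta_t .
\end{equation}
In particular, $\Delta_t\le2\Gamma_1\zeta_t$.

\emph{Boundedness.} We use a packing argument related to the one in \cite{hli}. Call $t$ \emph{exceptional} if $\Delta_t>2\nu+(1-\rho)\zeta_t/2$, and put $\varrho=(1-\rho)/(2\Gamma_1)$. At an exceptional time, \eqref{eq:str} shows that every $\theta$ within $\varrho$ of $\hat\theta_t$ has prediction error above $2\nu$. Its residual then exceeds $\nu$, so it fails all later tests. The estimates at exceptional times are therefore more than $\varrho$ apart, and there are at most $N_0=(1+2/\varrho)^P$ such times.

Put
\[
\bar\rho=\frac{1+\rho}2,\qquad\Gamma_2=1+\Gamma+3\nu,\qquad\bar\zeta=\frac{\Gamma_2}{1-\bar\rho},\qquad G=1+2\Gamma_1+\Gamma_2 .
\]
Then $\zeta_1\le\bar\zeta$, and $\zeta_{t+1}\le G\zeta_t$ at all times. At times that are not exceptional, $\zeta_{t+1}-\bar\zeta\le\bar\rho(\zeta_t-\bar\zeta)$. Hence $\zeta_t\le\zeta_{\max}:=G^{N_0}\bar\zeta$ for all $t$. This bounds $y_t$, $z_t$ and $u_t$.

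Call $t$ \emph{quiet} if $\zeta_t\le2\bar\zeta$. By the same recursion, a time that is not quiet falls within $\lceil N_0\log G/\log(1/\bar\rho)\rceil$ steps after an exceptional time. The number of such times is bounded independently of $T$, and each adds at most $(2\Gamma_1\zeta_{\max})^2$ to $R_T$. We include their total in $C_0$.

\emph{Quiet times.} Put $b=4\Gamma_1\bar\zeta$ and $\eta=1/(4\nu^2+b^2)$. At a quiet time, every model has prediction error at most $b$, by \eqref{eq:str}. The noise is conditionally $\nu$-sub-Gaussian by Hoeffding's lemma. We can take $N\le(5T)^P$ cells, and the representative of the true cell always has error at most $\Gamma_1\zeta_{\max}/T$.

Let $d\ge1$ bound the size of $\tau$-stars among the responses at quiet times. Apply Proposition~\ref{prop:weights} with $X_t=f_{\theta^\star}(z_t,u_t)$ and $Y_t=y_{t+1}$, and apply \eqref{eq:central} at each quiet time. With probability at least $1-\delta$,
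\begin{equation}\label{eq:quiet}
\sum_{t\le T\text{ quiet}}\Delta_t^2\le2T\tau^2+34d\Big(\frac{8\ell}\eta+\frac{6\Gamma_1^2\zeta_{\max}^2}T\Big).
\end{equation}

If the models are affine in $u$, take $\tau=0$. Lemma~\ref{lem:pieces} with $\phi(u)=(1,u)$ gives $d\le2(m+1)$.

If they are $\Gamma$-Lipschitz in $u$, take $\tau=(\ell/T)^{1/(m+2)}$. At quiet times $\cU_t$ has radius at most $\Gamma(1+2\Gamma\bar\zeta)$. Cover it by $\mathcal O(\tau^{-m})$ pieces of diameter $\tau/(4\Gamma)$. Lemma~\ref{lem:pieces} with $\phi=1$ gives $d=\mathcal O(\tau^{-m})$, and $\tau^{-m}\ell=T\tau^2=T^{m/(m+2)}\ell^{2/(m+2)}$.

In both cases $d/T$ is bounded independently of $T$ and $\delta$, so the term with $\zeta_{\max}$ in \eqref{eq:quiet} is absorbed into $C_0$. The remaining terms give the stated bounds.
\end{proof}

\end{document}
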